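# Minimum-Information LQG Control: Memory in Closed Loop and the Small-Gain Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— A retentive controller pays for all the information that passes through its memory and its sensors. We study the least rate at which such a controller, possibly nonlinear, randomized and time-varying, can follow a stable, stabilizing linear controller $K$ in closed loop. The plant $P$ is linear-Gaussian, and the observation has a nonsingular spectrum. We compare the rate with a semidefinite program built from $K$ alone. The program gives a lower bound for every such loop, although the controller may store information in the plant. It also gives an upper bound when $\|P\|_\infty\|K\|_\infty<1$. Both bounds hold at every accuracy, up to a universal factor in the rate and a rescaling of the accuracy that depends only on gains. For every gain bound above 1, the upper bound fails by an unbounded factor. For LQG tasks with a stable plant, nonsingular sensor noise and control cost, and a stable optimal controller that meets the small-gain condition, this determines the whole information-cost curve up to such factors.

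## I. INTRODUCTION

A controller with limited internal resources must choose which parts of its past to keep, how precisely, and for how long. Fox and Tishby [1], [2] measure these resources by the information that the previous memory state and the current observation pass to the next memory state. They derive optimality conditions among linear time-invariant (LTI) controllers. The question behind their work is how much information *any* controller must keep in order to reach a given cost.

When memory is free and only sensing is charged, the relevant quantity is directed information. Its minimum in the LQG problem is given by a semidefinite program (SDP) [3], with related coding theorems in [4], [5]. Less is known when memory is charged. The theory of finite wordlength optimizes within linear realizations [6], [7]. Lower bounds for finite-state controllers of partially observable Markov decision processes are given in [8], in terms of task-specific decision witnesses. Without feedback the question belongs to streaming computation, where [9] counts the real registers needed for online convolution and [10], [11] bound the information needed to sum random bits.

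Feedback raises two difficulties of its own. A controller can write into the plant and read the message back later, as in Witsenhausen's example [12], so its inputs lose the independence on which streaming bounds rest. In addition, whatever the controller forgets causes an error that returns to its sensor and may be amplified. Closing the loop might therefore either lower or raise the memory that is needed.

This paper makes three contributions. They concern a linear-Gaussian plant $P$ and a stable, stabilizing linear controller $K$ that is to be followed, under which the observation has a nonsingular spectrum.

First, we prove a lower bound for all controllers, at every accuracy. The bound is an SDP in the Gramians of $K$ at dyadic time scales. Storing information in the plant can improve on it by no more than a universal factor in rate and a gain-dependent factor in accuracy.

Second, we show that the SDP is attained, in the same sense, throughout the small-gain range $\|P\|_\infty\|K\|_\infty<1$. None of the factors depends on the dimensions, delays or time constants of the system.

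Third, we show that the number 1 cannot be increased. Above it, the loop can need arbitrarily more memory than the SDP prescribes.

Section II defines the task and the SDP. Section III states the results and proves the two bounds. Section IV gives the example that establishes the threshold. The open-loop lemmas and the passage to the LQG cost are proved in the Supplementary Material (SM).

## II. PRELIMINARIES

### A. Control task

As in [1], the plant is

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,$$

with independent white Gaussian noises of covariances $\Sigma_\xi$ and $\Sigma_\epsilon$. Its transfer function is $P=C(zI-A)^{-1}B$. We write $y^t$ for a history up to time $t$, and $\operatorname{avg}a_t=\limsup_N\frac1N\sum_{t=1}^Na_t$. Logarithms are natural. The LQG cost is

$$\mathcal J_\pi=\operatorname{avg}\tfrac12\mathbb E[x_t^\intercal Qx_t+u_t^\intercal Ru_t].$$

*Definition 1:* A retentive controller $\pi$ draws its memory state $z_t$ given $(z_{t-1},y_t)$, and then its control $u_t$ given $z_t$. The initial state $z_0$ is fixed. The memory spaces are standard Borel, and the kernels are arbitrary and may depend on $t$. The information rate is

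$$\mathcal I_\pi=\operatorname{avg}\mathcal I_t,\qquad \mathcal I_t=\mathbb I[z_{t-1},y_t;z_t].$$

This is the rate of [1], without the restriction to LTI controllers. For a discrete memory, $\mathcal I_t\le\mathbb H[z_t]$.

*Definition 2:* A loop is a plant together with a causal finite-dimensional LTI controller $K\ne0$, such that:

1) $K$ is stable and internally stabilizes the plant.
2) The stationary observation $y^*$ under $K$ has spectral density between $\phi_-I$ and $\phi_+I$, with $\phi_->0$. Unit white noise has density $I$.

With $T=(I-PK)^{-1}P$, the gains of the loop are

$$\gamma=\|K\|_\infty,\qquad \tau=\|T\|_\infty,\qquad \rho=\|P\|_\infty\|K\|_\infty .$$

We set $\rho=\infty$ if $P$ is unstable.

We let $K$ run the loop for $t\le0$, and $\pi$ for $t\ge1$. The deviation of $\pi$ is $e=u-Ky$. By linearity of the plant, every controller satisfies

$$y=y^*+Te. \tag{1}$$

*Problem 1:* Given a loop and $D>0$, find

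$$\mathcal R(D)=\inf\{\mathcal I_\pi:\ \mathcal D_\pi\le D\},\qquad \mathcal D_\pi=\operatorname{avg}\mathbb E|e_t|^2 .$$

This is itself an LQG task, with a suitably extended state. When $K$ is the optimal controller of a given LQG task, $\mathcal D_\pi$ is comparable to the excess cost, under the conditions of Corollary 1 below.

### B. Retention schedules

We realize $K$ in output-normal form:

$$s_t=Fs_{t-1}+Gy_t,\qquad (Ky)_t=Ls_t,\qquad F^\intercal F+L^\intercal L=I,$$

with $F$ stable. Then $\|F\|\le1$ and

$$|s|^2=\sum_{i\ge0}|LF^is|^2\quad\text{for every vector }s. \tag{2}$$

Let $H_k=[F^{k-1}G,\dots,FG,G]$ map $k$ consecutive inputs to the state. By (2), $\|H_k\|\le\gamma$. Put

$$\langle X\rangle_k=F^kX(F^k)^\intercal,\qquad \mathcal T_jX=X+\langle X\rangle_{2^j},\qquad W_j=H_{2^j}H_{2^j}^\intercal .$$

Then $W_{j+1}=\mathcal T_jW_j$. The eigenvalues of $W_j$ are the squared singular values of the Hankel matrix of $K$, cut to $2^j$ block columns.

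*Definition 3:* A schedule is a sequence $X_j\succeq0$, $j\ge0$, such that

$$\Delta_0=W_0-X_0\succeq0,\qquad \Delta_{j+1}=\mathcal T_jX_j-X_{j+1}\succeq0 .$$

Its size is $\sum_j\operatorname{tr}(W_j^\dagger X_j)$, and its loss is $\sum_j2^{-j}\operatorname{tr}\Delta_j$. We write $\mathcal S(D)$ for the infimum of the size over schedules of loss at most $D$.

The matrix $X_j$ describes what is kept of a block of $2^j$ observations. When two blocks merge, the part $\Delta_{j+1}$ is given up. Since $X_j\preceq W_j$, the size is at most $\sum_j\operatorname{rank}X_j$.

The program for $\mathcal S$ is an SDP. Setting $X_j=0$ for $j\ge J$ adds at most $2^{-J}\operatorname{tr}X_J\le 2^{-J}\operatorname{tr}W_J$ to the loss. Up to a factor of 2 in $D$, logarithmically many levels therefore suffice.

## III. BOUNDED RETENTIVE CONTROLLERS IN CLOSED LOOP

### A. Main results

Below, $c_0$ is a sufficiently large universal constant.

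*Theorem 1:* For every loop and every $D>0$,

$$\mathcal R(D)\ \ge\ \frac1{c_0}\,\mathcal S\!\left(\frac{c_0(1+\gamma^2\tau^2)}{\phi_-}\,D\right).$$

The plant in Theorem 1 may be unstable.

*Theorem 2:* For every loop with $\rho<1$ and every $D>0$,

$$\mathcal R(D)\ \le\ c_0\,\mathcal S\!\left(\frac{(1-\rho)^4}{c_0\,\phi_+}\,D\right).$$

The bound is attained by a controller with countable memory, and holds for $\operatorname{avg}\mathbb H[z_t]$.

*Theorem 3:* For every $\rho_0>1$ there are $D_0,\kappa_0>0$ with the following property. For every $D>0$ there is a sequence of single-input single-output loops, with $\rho\le\rho_0$ and $\gamma,\tau,\phi_+,1/\phi_-\le\kappa_0$, along which $\mathcal S(D)$ is bounded while $\mathcal R(D_0)$ grows at least linearly in the plant dimension.

*Corollary 1:* Consider an LQG task with $A$ stable and with $R$ and $\Sigma_\epsilon$ nonsingular, in coordinates where $R=I$ and $\Sigma_\epsilon=I$. Suppose that its classical optimal controller $K\neq0$, of cost $\mathcal J^*$, is stable and has $\rho<1$. Let

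$$\kappa=\big(1+\|Q^{1/2}(zI-A)^{-1}B\|_\infty^2\big)\big(1+\|C(zI-A)^{-1}\Sigma_\xi^{1/2}\|_\infty^2\big).$$

Then, for every $c>0$,

$$\frac1{c_0}\mathcal S\!\left(\frac{c_0\,c}{(1-\rho)^2}\right)\le\inf\{\mathcal I_\pi:\mathcal J_\pi\le\mathcal J^*+c\}\le c_0\,\mathcal S\!\left(\frac{(1-\rho)^8c}{c_0\,\kappa}\right).$$

*Proof:* See SM, Appendix IV. □

Theorems 1 and 2 are proved by comparison with memories that have no feedback. Let $w_1,w_2,\dots$ be independent standard Gaussian vectors, and let

$$v_t=Fv_{t-1}+Gw_t,\qquad v_0=0 .$$

*Definition 4:* A process $\zeta_t$, $t\ge0$, is an open-loop memory if $w_t$ is independent of $\zeta_{t-1}$, and $(w_t,\zeta_t)$ is independent of all earlier variables given $\zeta_{t-1}$. Its error at time $t$ is $\operatorname{mmse}(Lv_t|\zeta_t)$.

### B. Reduction to an open-loop memory

For an open-loop memory, define the information held about each dyadic range of ages:

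$$\psi_{0,t}=\mathbb I[w_t;\zeta_t|\zeta_{t-1}],\qquad \psi_{j,t}=\mathbb I[w_{(t-2^j,\,t-2^{j-1}]};\zeta_t|\zeta_{t-2^j}].$$

We set $\psi_{j,t}=0$ for $t<2^j$. Conditioning on an earlier memory state, so that these terms telescope, is an idea of Braverman, Garg and Woodruff [10].

*Lemma 1:* Let $D,\iota>0$ and $J\ge0$. Suppose that, along some sequence of horizons, an open-loop memory has limiting average error at most $D$, and the limiting average of $\sum_{j\le J}\psi_{j,t}$ is at most $\iota$. Then there is a schedule with $X_j=0$ for $j\ge J$, size at most $120\iota$, and loss at most $122D+120\gamma^22^{-J}\iota$.

*Proof:* See SM, Appendix II. □

We also use a consequence of the nonlinear filtering equation [13, Ch. 8]. Let $a,b$ be square-integrable vectors, let $\mathcal G$ be side information, and let $\nu$ be a standard Gaussian vector independent of all three. Then

$$\operatorname{mmse}(b|\mathcal G)-\operatorname{mmse}(b|\mathcal G,a+\nu)=\int_0^1\mathbb E\big\|\operatorname{cov}(b,a\,|\,\mathcal G,\sqrt\lambda a+\nu)\big\|_F^2\,d\lambda. \tag{3}$$

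The proof below replaces the closed loop by a Markov process with the same one-step laws. Done directly, this can fail, because a single bit returned by the plant may change the meaning of the whole memory. We prevent this by revealing a noisy copy of the input, as in stochastic localization [14]. The Markov replacement is in the spirit of [15], and the use of forward and backward martingales in the spirit of [16].

*Proof of Theorem 1:* Fix $\pi$ with $\mathcal D_\pi\le D$ and $\mathcal I_\pi<\infty$. Scaling $y$ and $u$ by a common factor, we may take $\phi_-=2$. Put $d=Te$ and $\eta=(\tau^2+\gamma^{-2})D$. Then $\operatorname{avg}\mathbb E|d_t|^2\le\eta$ and $D\le\gamma^2\eta$. Since $T$ is strictly causal, $d_t$ is determined before time $t$.

*Step 1: separating the returned signal.* Write $y^*=w+w'+y''$, with three independent stationary Gaussian processes of which $w$ and $w'$ are unit white noises. Put $h=w'+d$, so that $y=w+h+y''$.

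For $\alpha\in[0,1]$, let $o_t$, $t\ge1$, be $\sqrt\alpha\,w_t$ plus independent unit white Gaussian noise. Let $\omega$ consist of the whole processes $o$ and $y''$, and of $w,w'$ at times $t\le0$. Define

$$\zeta_t=(z_t,h^t,\omega),\qquad m_t=\mathbb E[v_t|\zeta_t].$$

Since $(Ky)_t-Lv_t$ is a function of $(h^t,\omega)$, and $u_t$ is drawn from $z_t$,

$$\mathbb E|L(v_t-m_t)|^2\le\mathbb E|e_t|^2. \tag{4}$$

We split the update of $m_t$ into what is recovered from the plant and what is forgotten:

$$c_t=\mathbb E[v_{t-1}|\zeta_{t-1},h_t]-m_{t-1},\qquad b_t=F(m_{t-1}+c_t)+Gw_t-m_t .$$

Given $\omega$, the input $w_t$ is independent of the past and of $h_t$. Also, $z_t$ is drawn from $(z_{t-1},y_t)$. Hence $m_t+b_t=\mathbb E[v_t|\zeta_{t-1},w_t,\zeta_t]$, and

$$\mathbb E[c_t|\zeta_{t-1}]=0,\qquad \mathbb E[b_t|\zeta_t]=0. \tag{5}$$

The two terms on the right of

$$v_t-m_t=F(v_{t-1}-m_{t-1}-c_t)+b_t \tag{6}$$

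are orthogonal. With $p_t=\mathbb E|v_t-m_t|^2$, which is bounded, this gives

$$\mathbb E|b_t|^2=p_t-p_{t-1}+\mathbb E|L(v_{t-1}-m_{t-1})|^2+\mathbb E|Fc_t|^2. \tag{7}$$

*Step 2: little is recovered.* Let

$$\Gamma_t(\lambda,\alpha)=\mathbb E\big\|\operatorname{cov}(w_{(0,t-1]},d_t\,|\,\zeta_{t-1},\sqrt\lambda d_t+w'_t)\big\|_F^2 .$$

Apply (3) with $a=d_t$ and $b=v_{t-1}=H_{t-1}w_{(0,t-1]}$. This gives $\mathbb E|c_t|^2\le\gamma^2\int_0^1\Gamma_t\,d\lambda$.

Now fix $\lambda$, and apply (3) with $a=w_{(0,t-1]}$ and $b=d_t$, integrating over $\alpha$. The variables $o_i$ with $i\ge t$ are independent of everything else involved, and the controller does not see $o$. This gives $\int_0^1\Gamma_t\,d\alpha\le\mathbb E|d_t|^2$. Together,

$$\int_0^1\mathbb E|c_t|^2\,d\alpha\le\gamma^2\,\mathbb E|d_t|^2 .$$

By Fatou's lemma we can fix $\alpha$ and a sequence of horizons along which the limiting average of $\mathbb E|c_t|^2$ is at most $\gamma^2\eta$. By (4) and (7), that of $\mathbb E|b_t|^2$ is at most $2\gamma^2\eta$.

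*Step 3: the Markov replacement.* Define a new process by drawing $(w_t,\zeta_t)$ from its original conditional law given $\zeta_{t-1}$, independently of the earlier past. Each triple $(\zeta_{t-1},w_t,\zeta_t)$ keeps its law. Given $\omega$, the $w_t$ are still independent Gaussian vectors of covariance $I/(1+\alpha)$. Thus $\zeta_t$ is an open-loop memory for the standardized inputs $\sqrt{1+\alpha}\,(w_t-\mathbb E[w_t|\omega])$.

Regard $m_t,b_t,c_t$ as the same functions of the triple as before, and let $v_t$ follow its recursion. Then (5) and (6) remain true, so

$$v_t-m_t=\sum_{i\le t}F^{t-i}b_i-\sum_{i\le t}F^{t-i+1}c_i .$$

By (5) and the Markov property, the $c_i$ are martingale differences in forward time, and the $b_i$ are martingale differences in reversed time. Each family is therefore uncorrelated. By (2), the limiting average of $\mathbb E|L(v_t-m_t)|^2$ is at most $2(2\gamma^2\eta+\gamma^2\eta)$. After the inputs are standardized, the average error is at most $12\gamma^2\eta$.

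*Step 4: information.* In the original process, $h_l$ is the output of a unit Gaussian channel with input $d_l$. Therefore

$$\mathbb I[z_{l-1},w_l;h_l|h^{l-1},\omega]\le\beta_l:=\tfrac12\mathbb E|d_l|^2 .$$

Also $\mathbb I[z_{t-1},w_t;z_t|h^t,\omega]\le\mathcal I_t$. Both bounds concern a single triple, so they hold in the new process.

In the new process, fix $t$ and let $\varphi_i=\mathbb I[z_i;\zeta_t|h^i,\omega]$. The chain rule gives

$$\varphi_{t-1}+\psi_{0,t}\le\beta_t+\mathcal I_t .$$

For $i<k<t$ it gives

$$\varphi_i+\mathbb I[w_{(i,k]};\zeta_t|\zeta_i]=\mathbb I[z_i,w_{(i,k]};\zeta_t|h^i,\omega]\le\sum_{l=i+1}^k\beta_l+\varphi_k .$$

For this inequality, reveal $h_{i+1},\dots,h_k$ one at a time. Given $\zeta_{l-1}$, the variable $h_l$ is independent of the earlier variables and of all the $w$'s, so it contributes at most $\beta_l$. The remaining term is at most $\varphi_k$ by the Markov property.

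Adding over the dyadic ranges, for $t\ge2^J$ we obtain

$$\sum_{j\le J}\psi_{j,t}\le\mathcal I_t+\sum_{t-2^J<l\le t}\beta_l .$$

The average of the right side is at most $\mathcal I_\pi+2^{J-1}\eta$.

*Step 5: choosing the depth.* Let $J\ge0$ be least with $2^J\eta\ge\mathcal I_\pi$. Apply Lemma 1 with error $12\gamma^2\eta$ and $\iota=2^{J+1}\eta$. The resulting schedule has loss at most

$$1704\,\gamma^2\eta=1704(1+\gamma^2\tau^2)D .$$

If $J=0$, its size is 0. Otherwise $\iota<4\mathcal I_\pi$, and its size is at most $480\,\mathcal I_\pi$. □

### C. Closing the loop

We start from an open-loop construction.

*Lemma 2:* For every $D>0$ there are an integer $r\le2\mathcal S(D)$ and an open-loop memory $z_t$, with $z_0$ empty, that have the following properties.

1) $z_t$ is a linear function of $z_{t-1}$, $w_t$ and fresh Gaussian noise.
2) The total error up to time $N$ is at most $44DN+O(1)$.
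3) $z_t$ is a list of at most $2r$ vectors, called deposits. Each deposit $q$ is produced in some step by a linear-Gaussian channel from a vector $p$ computed in that step. It is then copied unchanged until it is erased.
4) The sum of $\mathbb I[p;q]$ over the deposits in $z_t$ is at most $3r$.

*Proof:* See SM, Appendix III. □

This memory approximates $K$ in mean square. That gives no useful bound on its gain, so the small-gain theorem does not apply to it. The next lemma supplies a substitute, valid for inputs that preserve the one-step second moments.

Fix a horizon $N$. Let $\mathbf w$ be the standard Gaussian vector that collects $w_1,\dots,w_N$ and all the fresh noises. In its coordinate space, define orthogonal projections:

- $\Pi_t$ projects on the coordinates that arrive at time $t$, and $\Pi_{\le t}=\sum_{i\le t}\Pi_i$.
- $V_t$ projects on the span of the linear functionals that form $z_t$, with $V_0=0$.
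- $U_t=V_{t-1}+\Pi_t$ projects on what is available during step $t$.
- $Z_t=\Pi_{\le t}-V_t$ projects on what has been forgotten.

Since $V_t\preceq U_t$, the projections $Z_t$ increase with $t$.

Write $Lv_t=\mathbf K_t\mathbf w$, and let $\mathbf K$ be the matrix with row blocks $\mathbf K_t$. Then $\|\mathbf K\|\le\gamma$. The estimator $\mathbb E[Lv_t|z_t]$ has row block $\hat{\mathbf K}_t=\mathbf K_tV_t$, and the total error is

$$\varepsilon^2=\|\mathbf K-\hat{\mathbf K}\|_F^2 .$$

For a random vector, $\|\cdot\|$ denotes $(\mathbb E|\cdot|^2)^{1/2}$.

*Lemma 3:* Let $\tilde{\mathbf w}$ be a random vector such that $U_t\tilde{\mathbf w}$ has second-moment matrix $U_t$ for every $t$. Put $\delta=\tilde{\mathbf w}-\mathbf w$. Then, for $0<\theta\le1$,

$$\|\hat{\mathbf K}\delta\|\le(1+2\theta)\,\gamma\,\|\delta\|+10\,\varepsilon/\theta .$$

The proof changes the correlations of $\delta$ that the memory cannot see. It uses a causal cut-off, a matrix analogue of the analytic cut-off functions used in the interpolation of Hardy-type spaces [17].

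*Proof:* Let $\Sigma=\mathbb E[\delta\delta^\intercal]$ and $\eta=\operatorname{tr}\Sigma$. The hypothesis gives $U_t\Sigma U_t\preceq4I$. Define

$$f=\sum_t\Pi_t\Sigma\big(\Pi_{\le t-1}+\tfrac12\Pi_t\big),\qquad f_0=\sum_t\Pi_t\Sigma\big(V_{t-1}+\tfrac12\Pi_t\big).$$

Then $f$ is block lower triangular, $f+f^\intercal=\Sigma$, and

$$\|f_0\|_F^2\le\sum_t\operatorname{tr}\big(\Pi_t(U_t\Sigma U_t)^2\big)\le4\eta .$$

Let $\lambda=\theta^{-2}$, $\Phi=(I+f/\lambda)^{-1}$ and $g=\Phi f=\lambda(I-\Phi)$. Both $\Phi$ and $g$ are block lower triangular. Direct expansion gives

$$g+g^\intercal=\Phi^\intercal\Sigma\Phi+\tfrac2\lambda\, g^\intercal g .$$

The diagonal blocks $f_{tt}$ are positive semidefinite, and $g_{tt}=(I+f_{tt}/\lambda)^{-1}f_{tt}$. It follows that

$$g+g^\intercal\succeq0,\qquad \operatorname{tr}(g+g^\intercal)\le\eta,\qquad \|g\|_F^2\le\lambda\eta/2,\qquad \|g\|\le\lambda. \tag{8}$$

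Now put

$$f'=f_0+\Phi(f-f_0)=g+gf_0/\lambda .$$

We have $f-f_0=\sum_i\Pi_i\Sigma Z_{i-1}$, and $Z_{i-1}V_t=0$ for $i\le t$. Hence $\Pi_{\le t}(f-f_0)V_t=0$. Since $\Phi$ is lower triangular, $V_tf'V_t=V_tfV_t$ for every $t$. Consequently

$$\|\hat{\mathbf K}\delta\|^2=2\operatorname{tr}(\hat{\mathbf K}^\intercal\hat{\mathbf K}f'). \tag{9}$$

By (8), $\|f'\|_F\le2.8\sqrt{\lambda\eta}$, and

$$2\operatorname{tr}(\mathbf K^\intercal\mathbf Kf')\le\gamma^2\eta+\tfrac{2\gamma^2}\lambda\|g\|_F\|f_0\|_F\le(1+3\theta)\gamma^2\eta .$$

It remains to compare $\hat{\mathbf K}^\intercal\hat{\mathbf K}$ with $\mathbf K^\intercal\mathbf K$. The matrix $\mathbf E=\mathbf K-\hat{\mathbf K}$ has row blocks $\mathbf E_t=\mathbf K_tZ_t$. For $t'\ge t$ we have $\mathbf E_{t'}\mathbf E_t^\intercal=\mathbf K_{t'}\mathbf E_t^\intercal$, so

$$\|\mathbf E^\intercal\mathbf E\|_F^2=\|\mathbf E\mathbf E^\intercal\|_F^2\le2\sum_t\|\mathbf K\mathbf E_t^\intercal\|_F^2\le2\gamma^2\varepsilon^2 .$$

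Thus $\|\hat{\mathbf K}^\intercal\hat{\mathbf K}-\mathbf K^\intercal\mathbf K\|_F\le(2+\sqrt2)\gamma\varepsilon$. Substituting in (9),

$$\|\hat{\mathbf K}\delta\|^2\le(1+3\theta)\gamma^2\eta+20\,\gamma\varepsilon\sqrt\eta/\theta,$$

which implies the claim. □

To store the deposits we use the strong functional representation lemma [18]. If $\mathbb I[p;q]<\infty$, then $q$ can be realized as a function of $p$ and a seed $\omega$ independent of $p$, with $\mathbb H[q|\omega]\le\mathbb I[p;q]+\log_2(\mathbb I[p;q]+1)+4$, all measured in bits. In nats, this implies

$$\mathbb H[q|\omega]\le3\,\mathbb I[p;q]+3. \tag{10}$$

*Proof of Theorem 2:* Scale so that $\phi_+=1$, and take the memory of Lemma 2 for a given $D$. We show that a deviation of order $(1-\rho)^{-4}D$ is attainable with average entropy of order $r$, with universal constants.

The controller works in epochs of at most $N$ steps, and erases its memory between them. Consider one epoch, with times numbered $1,\dots,N$. Let $\chi_t=(x_t,s_{t-1})$ be the state of the loop, and let $M=\mathbb E|\chi_1|^2$. The law of $\chi_1$ is determined by the earlier epochs and need not be Gaussian. The symbol $c'$ denotes constants that may depend on the loop and on $D$, but not on $N$ or $M$. Transfer functions below act from rest at the start of the epoch.

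*Step 1: whitening against the memory.* Let $y^\circ$ be the observation that $K$ would produce from rest, driven by the noises of this epoch. It is Gaussian, independent of $\chi_1$, and has covariance at most $I$. Choose an independent Gaussian seed $y'$ such that $w=y^\circ+y'$ is unit white noise. Then

$$y+y'=w+d,\qquad d=Te+d^0,$$

where $d^0$ is the free response of the loop to $\chi_1$.

Let $\bar d_t$ be the linear regression of $d_t$ on $z_{t-1}$, and let $S_t$ be the second-moment matrix of $d_t-\bar d_t$. The controller forms

$$\tilde w_t=(I+S_t)^{-1/2}(y_t+y'_t-\bar d_t)$$

and feeds it to the memory in place of $w_t$. It outputs

$$u_t=\hat u_t-(Ky')_t,\qquad \hat u_t=\hat{\mathbf K}_t\tilde{\mathbf w}.$$

Here $\tilde{\mathbf w}$ is $\mathbf w$ with each $w_t$ replaced by $\tilde w_t$, so $\hat u_t$ is a function of $z_t$. The regression matrices are determined recursively at design time.

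Let $k^0$ be the free response of $K$ to $s_0$. Then $e=\hat u-K(w+d)-k^0$, and $T=(I-PK)^{-1}P$ gives

$$d=P(\hat u-Kw)-Pk^0+(I-PK)d^0. \tag{11}$$

In particular, $w_t$ is independent of $(z_{t-1},d_t)$. So $\tilde w_t$ has second moment $I$ and is orthogonal to $z_{t-1}$. By induction, the variables available in each step have the same second moments as in open loop. This is the hypothesis of Lemma 3. Moreover,

$$\mathbb E|\tilde w_t-w_t|^2=2\operatorname{tr}\big(I-(I+S_t)^{-1/2}\big)\le\operatorname{tr}S_t\le\mathbb E|d_t|^2 .$$

*Step 2: the deviation.* Lemma 3 now gives

$$\|\hat u-Kw\|\le(1+2\theta)\gamma\|d\|+11\varepsilon/\theta. \tag{12}$$

By (11), $\gamma\|d\|\le\rho\|\hat u-Kw\|+c'\sqrt M$. Take $\theta=(1-\rho)/4$, so that $(1+2\theta)\rho\le1-(1-\rho)/2$. Substituting (12) and solving,

$$\gamma\|d\|\le88(1-\rho)^{-2}\varepsilon+c'\sqrt M .$$

Using (12) once more, and $\varepsilon^2\le44DN+c'$, we obtain for a universal $c_1$

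$$\sum_{t\le N}\mathbb E|e_t|^2\le c_1(1-\rho)^{-4}DN+c'(1+M). \tag{13}$$

*Step 3: the entropy.* Each deposit is produced from an input $p$ that has its open-loop second moment. For a linear-Gaussian channel and a given second moment, the centered Gaussian input maximizes the mutual information. Property 4 of Lemma 2 therefore remains true.

Realize each deposit as in (10), with its own independent seed. Draw any other output of the same operation from its conditional law given $(p,q)$. This leaves the law of the process unchanged. Given all the seeds, including $y'$, the entropy of $z_t$ is at most $9r+6r=15r$.

By Markov's inequality, we can fix the seeds so that (13) holds with an extra factor of 3, and $\sum_{t\le N}\mathbb H[z_t]\le45rN$. With the seeds fixed, the controller satisfies Definition 1 and has countable memory.

*Step 4: joining the epochs.* Internal stability gives

$$\sum_{t\le N+1}\mathbb E|\chi_t|^2\le c'\Big(M+N+\sum_{t\le N}\mathbb E|e_t|^2\Big).$$

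Hence we can end the epoch at a deterministic time, after at least $N/2$ steps, at which the state has second moment at most $c'(1+M/N)$. The next epoch starts there.

For large $N$, the initial moments of all epochs are then bounded independently of $N$. Enlarging $N$, the last term of (13) is at most $DN$. Thus $\mathcal D_\pi\le6(c_1+1)(1-\rho)^{-4}D$, and $\operatorname{avg}\mathbb H[z_t]\le90r\le180\,\mathcal S(D)$. □

## IV. EXAMPLE

Above the small-gain threshold, a feature of $K$ with very little energy can be needed for stability. Our example has a plant with many narrow resonances, and a controller with a notch at each of them. Omitting the notches causes an instability of the kind known as spillover [19]. We show that no nonlinear controller can follow $K$ without paying for them.

*Proof of Theorem 3:* Fix $a\in(1,\rho_0)$. For small $b>0$ and any $n\ge1$, consider

$$\ell_{t+n}=(1-b)\ell_t+b(au_t+\xi_t),\qquad y_t=\ell_t+\epsilon_t,$$

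with scalar noises of unit variance. The state is $x_t=(\ell_t,\dots,\ell_{t+n-1})$. In the variable $p=(z^n-1)/b$, the plant and the chosen controller are

$$P=\frac a{p+1},\qquad K=\frac p{p+a},\qquad 1-PK=\frac{p^2+p+a}{(p+1)(p+a)} .$$

Consider a fixed proper rational function of $p$ with poles in the open left half-plane. For small $b$ it is stable as a function of $z$. As $b\to0$, its $H_\infty$ norm tends to its supremum on the imaginary axis. If it is strictly proper, its squared $H_2$ norm is $O(b)$. Neither norm depends on $n$.

Hence, for small $b$, this is a loop with $\rho\le\rho_0$, and $\gamma,\tau,\phi_+,1/\phi_-$ are bounded in terms of $a$. All implied constants below depend only on $a$.

*The SDP is small.* Pair the same $K$ with the plant $P=0$, $y=\epsilon$. Let $u_t=z_t$ be $y_t$ plus Gaussian noise of variance $b$. This controller has rate $\frac12\log(1+1/b)$. Its deviation is $O(b)$, because $1-K$ is strictly proper in $p$. Given $D$, choose $b$ small enough that Theorem 1 yields

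$$\mathcal S(D)\le\tfrac{c_0}2\log(1+1/b)\qquad\text{for all }n .$$

*The rate is large.* Return to the resonant plant, and let $\mathcal D_\pi\le D_0$ and $\mathcal I_\pi<\infty$. Under $K$, both $u-\epsilon$ and $\ell$ are strictly proper functions of $p$ applied to the noises. Under $\pi$ they change by $(1-KP)^{-1}e$ and $Te$ respectively. Therefore

$$\operatorname{avg}\mathbb E\big[(u_t-\epsilon_t)^2+\ell_t^2\big]=O(b+D_0). \tag{14}$$

Let $\mathbf y,\mathbf u,\boldsymbol\epsilon,\boldsymbol\xi$ collect the times $t,\dots,t+n-1$, so that

$$\mathbf y=x_t+\boldsymbol\epsilon,\qquad x_{t+n}=(1-b)x_t+b(a\mathbf u+\boldsymbol\xi).$$

Condition on $z_t$, on the controller's later randomness and on $\boldsymbol\xi$. Then $\mathbf u$ is a function of $\mathbf y$. The map $(x_t,\mathbf y)\mapsto(x_{t+n},\mathbf y)$ is thus a bijection that multiplies volume by $(1-b)^n$. Also $\mathbb I[x_t,\mathbf y;z_t]\le\mathcal I_t$. Writing $\mathsf h$ for differential entropy, we get

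$$\mathsf h(x_{t+n},\mathbf y)\ge\mathsf h(x_t)+\mathsf h(\boldsymbol\epsilon)-\mathcal I_t+n\log(1-b).$$

On the other hand, $\mathbf y-x_{t+n}=\boldsymbol\epsilon+b(x_t-a\mathbf u-\boldsymbol\xi)$. Comparison with the standard Gaussian density gives

$$\mathsf h(\mathbf y|x_{t+n})\le\mathsf h(\boldsymbol\epsilon)-ab\,\mathbb E[\boldsymbol\epsilon^\intercal\mathbf u]+\tfrac{b^2}2\,\mathbb E|x_t-a\mathbf u-\boldsymbol\xi|^2 .$$

Subtract the two inequalities and average over $t$. The entropies $\mathsf h(x_t)$ are bounded below because of the process noise, and are at most logarithmic in $t$ by (14). Their differences therefore average to zero. Using (14) for the remaining terms,

$$\mathcal I_\pi\ge nb\Big(a-1-O\big(\sqrt{b+D_0}\big)\Big).$$

For $D_0$ and $b$ small in terms of $a$, this gives $\mathcal R(D_0)\ge nb(a-1)/2$. □

## V. DISCUSSION

Within the small-gain range, and up to the stated factors, the information that a controller must retain depends only on the linear controller that it follows. The plant can serve as a memory, but its capacity is tied to the deviation that the controller is allowed, and Theorem 1 accounts for it. The plant can also amplify errors. Theorems 2 and 3 locate the gain at which this can start to require additional memory.

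The results have several limits. The constants are not optimized, and the case $\rho=1$ is not covered. The controller $K$ must be stable, which an optimal LQG controller need not be. The controller of Theorem 2 is time-varying, so its clock is not charged, and its memory is bounded in average entropy rather than in worst-case length.

For $\rho>1$, Theorem 1 still applies, but we have no matching upper bound. The example suggests that a formula for this range must charge for the features of $K$ that keep the loop stable, as well as for those that carry energy.

# Supplementary Material

## APPENDIX I
## ROUNDING A SCHEDULE TO LOW RANK

For a schedule, put $E_j=W_j-X_j$. Then $E_0=\Delta_0$ and $E_{j+1}=\mathcal T_jE_j+\Delta_{j+1}$. Let

$$\Theta_j=\sum_{i<2^j}(LF^i)^\intercal LF^i=I-(F^{2^j})^\intercal F^{2^j}.$$

Since $\operatorname{tr}\mathcal T_jE=2\operatorname{tr}E-\operatorname{tr}(\Theta_jE)$, the recursion gives

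$$\sum_{j\le J}2^{-j}\operatorname{tr}\Delta_j=2^{-J}\operatorname{tr}E_J+\sum_{j<J}2^{-j-1}\operatorname{tr}(\Theta_jE_j). \tag{I.1}$$

The $E_j$ are bounded, so the loss equals $\sum_j2^{-j-1}\operatorname{tr}(\Theta_jE_j)$. We write $n_+$ for the number of positive eigenvalues.

*Lemma I.1:* Let $X$ be a schedule of loss at most $D$, and let $\Omega_j\succeq0$. There is a schedule $X'$ of loss at most $2D+\sum_j2^{-j}\operatorname{tr}\Omega_j$, with

$$\operatorname{rank}X'_j\le n_+(2X_j-W_j-\Omega_j).$$

*Proof:* Suppose $Y\succeq0$ and $Y\succeq\Xi$, with $\Xi$ symmetric. Then there is $Y'$ with $0\preceq Y'\preceq Y$, $Y'\succeq\Xi$ and $\operatorname{rank}Y'\le n_+(\Xi)$. For $Y\succ0$, take

$$Y'=Y^{1/2}(Y^{-1/2}\Xi Y^{-1/2})_+Y^{1/2},$$

where the subscript denotes the positive part. For singular $Y$, apply this to $Y+\lambda I$ and take a limit point as $\lambda\to0$.

Define $\tilde E_0=2\Delta_0+\Omega_0$ and $\tilde E_{j+1}=\mathcal T_j\tilde E_j+2\Delta_{j+1}+\Omega_{j+1}$. Put $\Xi_j=W_j-\tilde E_j$. Then

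$$\Xi_j\preceq2X_j-W_j-\Omega_j,\qquad \Xi_0\preceq W_0,\qquad \Xi_{j+1}\preceq\mathcal T_j\Xi_j .$$

Apply the first paragraph to $Y=W_0$, and then successively to $Y=\mathcal T_jX'_j$. This gives a schedule with $X'_j\succeq\Xi_j$ and the stated ranks. Finally $W_j-X'_j\preceq\tilde E_j$, so (I.1), applied to the recursion for $\tilde E_j$, bounds the loss. □

## APPENDIX II
## PROOF OF LEMMA 1

*Step 1: a schedule from the memory.* Let

$$M_{k,t}=\mathbb E\operatorname{cov}(w_{(t-k,t]}\,|\,\zeta_{t-k},\zeta_t).$$

Thin the sequence of horizons so that, for every $k$, the time average of $M_{k,t}$ converges to some $M_k$, with $0\preceq M_k\preceq I$. Let the average of $\psi_{j,t}$ converge to $\psi_j$ for $j\le J$.

Given also the memory state at an interior time, the two parts of a window are independent, and each depends only on the states at its own ends. Hence

$$M_{k+k'}\succeq M_k\oplus M_{k'}. \tag{II.1}$$

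Put $E^{(k)}=H_kM_kH_k^\intercal$. Then $E^{(k+k')}\succeq\langle E^{(k)}\rangle_{k'}+E^{(k')}$. In particular, with $E_j=E^{(2^j)}$, the matrices $X_j=W_j-E_j$ form a schedule.

Revealing $\zeta_{t-k}$ and $w^{t-k}$ can only reduce the error, so $\operatorname{tr}(LE^{(k)}L^\intercal)\le D$ for all $k$. Split $k$ into powers of 2, with the largest block oldest. This gives

$$E^{(k)}\succeq\sum_{j:\ \text{bit }j\text{ of }k\text{ is }1}\langle E_j\rangle_{k\bmod2^j}.$$

Average over $0\le k<2^{J'}$ and let $J'\to\infty$. By (I.1), the loss of $X$ is at most $D$.

*Step 2: an information inequality at each scale.* For $\Lambda\succ0$, let

$$\Psi_j(\Lambda)=\log\det(\Lambda+W_j)-\log\det(\Lambda+E_j)\ge0,$$

and let $\Psi_{-1}=0$. We claim that, for $j\le J$,

$$\Psi_j(\Lambda)-\Psi_{j-1}(\Lambda)\le2\psi_j. \tag{II.2}$$

Let $j\ge1$ and $k=2^{j-1}$, and let $M'$ be the diagonal block of $M_{2k}$ for the older half of the window. The Gaussian entropy bound and the concavity of $\log\det$ give $-\log\det M'\le2\psi_j$.

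Take a standard Gaussian pair $(a,b)$ and a jointly Gaussian $o$ with $\operatorname{cov}((a,b)|o)=M_{2k}$. Let $x$ be $F^kH_ka+H_kb$ plus independent Gaussian noise of covariance $\Lambda$. Then

$$\Psi_j(\Lambda)=2\,\mathbb I[o;x]\le2\,\mathbb I[o;a]+2\,\mathbb I[o;x|a].$$

The first term on the right is $-\log\det M'$. By (II.1) and the monotonicity of Schur complements, $\operatorname{cov}(b|a,o)\succeq M_k$. The second term is therefore at most $\Psi_{j-1}(\Lambda)$. For $j=0$, the same model with a single block gives $\Psi_0(\Lambda)\le-\log\det M_1\le2\psi_0$. This proves (II.2).

*Step 3: summing over scales.* Put $\sigma_j=2^jD/\iota$, $\Lambda_j=\sigma_jI+E_j$ for $j\ge0$, and $\Lambda_{-1}=\Lambda_0/2$. Apply (II.2) at $\Lambda_{j-1}$ and sum, to get

$$\sum_{j=0}^J\big[\Psi_j(\Lambda_{j-1})-\Psi_j(\Lambda_j)\big]\le2\iota. \tag{II.3}$$

We use this to bound $n_j=\operatorname{tr}\big(X_j(\sigma_jI+W_j)^{-1}\big)$.

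The function $\Psi_j$ is convex. Indeed, its second derivative in a symmetric direction $Z$ is $\operatorname{tr}(YZYZ)$ at $Y=(\Lambda+E_j)^{-1}$, minus the same expression at the smaller matrix $Y=(\Lambda+W_j)^{-1}$. Its gradient at $\Lambda_j$ is $-\Gamma$, where

$$\Gamma=(\Lambda_j+E_j)^{-1}-(\Lambda_j+W_j)^{-1},\qquad 0\preceq\Gamma\preceq\Lambda_j^{-1}.$$

Since $\Lambda_j+E_j\preceq2\Lambda_j$ and $\Lambda_j+W_j\preceq2(\sigma_jI+W_j)$,

$$\operatorname{tr}(\Lambda_j\Gamma)\ge\tfrac12\operatorname{tr}\big(X_j(\Lambda_j+W_j)^{-1}\big)\ge n_j/4 .$$

The increment $\Lambda_j-\Lambda_{j-1}$ is positive semidefinite. Let $k_j$ count the eigenvalues of $\Lambda_j^{-1}(\Lambda_j-\Lambda_{j-1})$ below $1/4$, so that $k_0=0$. By convexity,

$$\Psi_j(\Lambda_{j-1})-\Psi_j(\Lambda_j)\ge\operatorname{tr}\big((\Lambda_j-\Lambda_{j-1})\Gamma\big)\ge\frac{n_j}{16}-\frac{k_j}4. \tag{II.4}$$

To bound $k_j$ for $j\ge1$, let $Y=E_{j-1}/\sigma_{j-1}$ and $Y'=\langle Y\rangle_{2^{j-1}}$. We have

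$$\Lambda_{j-1}=\sigma_{j-1}(I+Y),\qquad \Lambda_j-\Lambda_{j-1}\succeq\sigma_{j-1}(I+Y').$$

So $(I+Y)^{-1}(I+Y')$ has at least $k_j$ eigenvalues below $1/3$. Summing over all its eigenvalues $\mu$,

$$\log\det\!\Big(I+\frac{Y+Y'}2\Big)-\frac{\log\det(I+Y)+\log\det(I+Y')}2=\sum_\mu\log\frac{1+\mu}{2\sqrt\mu}\ge\frac{k_j}7 .$$

Let $\Upsilon(Y)=\operatorname{tr}Y-\log\det(I+Y)\ge0$. Since $\|F\|\le1$, we have $\Upsilon(Y')\le\Upsilon(Y)$. Adding a positive semidefinite matrix raises $\Upsilon$ by at most its trace. As $E_j/\sigma_j=(Y+Y')/2+\Delta_j/\sigma_j$, it follows that

$$\Upsilon(E_j/\sigma_j)\le\Upsilon(E_{j-1}/\sigma_{j-1})-k_j/7+\operatorname{tr}\Delta_j/\sigma_j .$$

Also $\Upsilon(E_0/\sigma_0)\le\operatorname{tr}\Delta_0/\sigma_0$. Therefore $\sum_jk_j\le7\sum_j\operatorname{tr}\Delta_j/\sigma_j\le7\iota$. With (II.3) and (II.4),

$$\sum_{j\le J}n_j\le60\iota .$$

*Step 4: rounding.* Fix $j\le J$, and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Lambda_j^{-1}X_j$. Then $n_j=\sum_i\mu_i/(1+\mu_i)$. At most $2n_j$ of them exceed 1, and the others sum to at most $2n_j$.

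If $\mu_i\le1$, then $X_j\preceq\mu_i\Lambda_j\preceq\mu_i\sigma_jI+E_j$ on a subspace of codimension $i-1$. The $i$-th largest eigenvalue of $X_j-E_j=2X_j-W_j$ is thus at most $\mu_i\sigma_j$. Hence there is $\Omega_j\succeq0$ with

$$\operatorname{tr}\Omega_j\le2\sigma_jn_j,\qquad n_+(2X_j-W_j-\Omega_j)\le2n_j .$$

Take $\Omega_j=0$ for $j>J$. Lemma I.1 gives a schedule $X'$ of loss at most $122D$, with $\sum_{j\le J}\operatorname{rank}X'_j\le120\iota$. Setting $X'_j=0$ for $j\ge J$ adds at most $2^{-J}\operatorname{tr}X'_J\le120\gamma^22^{-J}\iota$ to the loss. □

## APPENDIX III
## PROOF OF LEMMA 2

The memory has one register for each dyadic time scale, as in [20]. Each register hands its remainder to the faster registers, in a way that resembles the back-flow in the memory model of [21].

Since $n_+(2X_j-W_j)\le2\operatorname{tr}(W_j^\dagger X_j)$ and ranks are integers, Lemma I.1 gives a schedule of loss at most $D'=2D$ and total rank $r\le2\mathcal S(D)$. We denote it again by $X$, and put $r_j=\operatorname{rank}X_j$.

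If $r=0$, the empty memory has error at most $\operatorname{tr}W_0\le D'$, and we are done. Otherwise let $J$ be the first index with $X_J=0$. Then $1\le J\le r$. Put

$$\sigma_j=2^jD'/r,\qquad \Psi_j(\Sigma)=\log\det(I+\Sigma/\sigma_j).$$

*Operations.* The construction handles independent centered Gaussian vectors, called pieces. Each piece is understood to be multiplied by $F$ at every time step. The factor is applied when the piece is read, so stored values do not change. There are five operations.

- *Merge:* replace two pieces by their sum.
- *Split:* given a piece of covariance $\Sigma_1+\Sigma_2$, sample two independent summands of covariances $\Sigma_1,\Sigma_2$ from their conditional law given the sum.
- *Drop $\Sigma_2$:* split, and discard the second summand.
- *Add $\Sigma_2$:* merge with a fresh Gaussian vector of covariance $\Sigma_2$.
- *Deposit at level $j$, leaving $\Sigma_2$:* given a piece $p$ of covariance $\Sigma\succeq\Sigma_2$, let $o$ be $p$ plus Gaussian noise of covariance $\sigma_jI$. Resample $p$ from its conditional law given $o$. Split the result into a remainder of covariance $\Sigma_2$ and a deposit $q$, and store $q$.

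The resampling is a drop followed by an add, each of covariance $\sigma_j\Sigma(\sigma_jI+\Sigma)^{-1}$, whose trace is at most $\sigma_j\operatorname{rank}\Sigma$. Also,

$$\mathbb I[p;q]\le\mathbb I[o;q]=\tfrac12\big(\Psi_j(\Sigma)-\Psi_j(\Sigma_2)\big). \tag{III.1}$$

*The recursion.* Procedure $\mathrm{Block}_j$ receives a piece of covariance $X_j$, runs for $2^j$ steps, and returns a piece of covariance $\mathcal T_jX_j$.

$\mathrm{Block}_0$ deposits its piece at level 0, leaving nothing, and waits for the next input $w_t$. It drops $\Delta_0$ from $Gw_t$, merges the result with the deposit, and returns it.

$\mathrm{Block}_{j+1}$ does the following.

1) Add $\Delta_{j+1}$ to its piece.
2) Twice: deposit at level $j$, leaving $X_j$; call $\mathrm{Block}_j$ on the remainder; merge the returned piece with the deposit.
3) Drop $\mathcal T_{j+1}\Delta_{j+1}$, and return the result.

Write $k=2^j$. The covariance of the piece is

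- $X_j+\langle X_j\rangle_k$ after step 1;
- $X_j+\langle X_j\rangle_k+\langle X_j\rangle_{2k}$ after the first round of step 2;
- $\sum_{i=0}^3\langle X_j\rangle_{ik}=\mathcal T_{j+1}(X_{j+1}+\Delta_{j+1})$ after the second round.

So every operation is permitted, and the returned covariance is correct.

We call $\mathrm{Block}_J$ on the zero piece at times $0,2^J,2\cdot2^J,\dots$, and it returns the zero piece. The operations of time 0 involve only fresh noise, and are carried out at the start of step 1. Between steps, the only pieces held are $J+1\le2r$ deposits. They form $z_t$. This proves properties 1 and 3.

*Error.* Let $m_t$ be the sum of the pieces held at time $t$. Then $v_t-m_t$ is the sum of the dropped vectors minus the sum of the added vectors, each propagated by $F$.

The added vectors are mutually independent. The dropped vectors are mutually independent too, because every operation preserves the joint independence of the held pieces and the earlier drops.

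Averaged over a period, the schedule contributes a trace of at most $2D'$ per step to the drops, and at most $D'$ to the adds. The deposits contribute at most

$$r_0\sigma_0+\sum_j2^{-j}\cdot3r_j\sigma_j\le4D'$$

to each. By (2),

$$\sum_{t\le N}\mathbb E|L(v_t-m_t)|^2\le2(6D'+5D')(N+2^J)=44D(N+2^J).$$

The conditional mean given $z_t$ does no worse. This proves property 2.

*Information.* Let $g_j=\Psi_j(\mathcal T_jX_j)-\Psi_j(X_j)$. Take independent Gaussian vectors $a,b,c$ of covariance $X_j$, and $\nu$ of covariance $\sigma_jI$. Since $\|F\|\le1$, data processing gives

$$2\,\mathbb I[a;F^k(F^ka+b)+c+\nu]\le2\,\mathbb I[a;F^ka+b+\nu]=g_j .$$

The left side is the increase in $\Psi_j$ when $\langle X_j\rangle_{2k}$ is added to $\mathcal T_jX_j$. By (III.1), either deposit of $\mathrm{Block}_{j+1}$ therefore has information at most $g_j$. The deposit of $\mathrm{Block}_0$ has information at most $\frac12\Psi_0(X_0)$.

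Finally, $\mathcal T_jX_j=X_{j+1}+\Delta_{j+1}$ and $\sigma_{j+1}=2\sigma_j$ give

$$g_j\le\Psi_{j+1}(X_{j+1})-\Psi_j(X_j)+r_{j+1}\log2+\operatorname{tr}\Delta_{j+1}/\sigma_j .$$

Summing over $j<J$, with $X_J=0$,

$$\Psi_0(X_0)+\sum_{j<J}g_j\le r\log2+2D'/\sigma_0\le3r .$$

This proves property 4. □

## APPENDIX IV
## PROOF OF COROLLARY 1

Let $x^*,u^*$ be the state and control under $K$, driven by the same noises as under $\pi$. Put $\tilde u=u-u^*$ and $\tilde x=x-x^*=(zI-A)^{-1}B\tilde u$. Since $R=I$, finite cost implies $\operatorname{avg}\mathbb E|\tilde u_t|^2<\infty$, and we need only consider that case.

Let

$$\nabla_t=u_t^*+\sum_{i\ge1}B^\intercal(A^{i-1})^\intercal Qx^*_{t+i}.$$

By (1), $y^*$ is causally available to an unconstrained controller. Optimality of $K$ therefore makes $\nabla_t$ uncorrelated with $y_i^*$ for $i\le t$, and hence independent of these observations. The vector $\tilde u_t$ is a function of them and of independent randomness, so $\mathbb E[\tilde u_t^\intercal\nabla_t]=0$.

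The cross term in the total cost up to time $N$ differs from $\sum_{t\le N}\mathbb E[\tilde u_t^\intercal\nabla_t]$ by $O(\sqrt N)$, since $A$ is stable. Thus

$$\mathcal J_\pi-\mathcal J^*=\operatorname{avg}\tfrac12\mathbb E\big[\tilde x_t^\intercal Q\tilde x_t+|\tilde u_t|^2\big].$$

Write $\kappa=\kappa_u\kappa_y$ for the two factors in its definition. Since $e=(I-KP)\tilde u$ and $\rho<1$,

$$\frac{\mathcal D_\pi}8\le\mathcal J_\pi-\mathcal J^*\le\frac{\kappa_u\mathcal D_\pi}{2(1-\rho)^2}.$$

The uncontrolled observation has spectral density between $I$ and $\kappa_yI$, and $y^*$ is its image under $(I-PK)^{-1}$. We may therefore take $\phi_-=1/4$ and $\phi_+=\kappa_y(1-\rho)^{-2}$. Also $\gamma\tau\le\rho/(1-\rho)$. Substituting these bounds into Theorems 1 and 2, and enlarging $c_0$, gives the corollary. □
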